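# An Asymptotic Eckart–Young Theorem for Real Canonical Approximation of Functions of a Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a fixed real square-integrable function on a compact abelian group. We approximate $f(x_1+\dots+x_d)$ in $L^2$ by sums of $r$ products of real univariate functions, where $d\to\infty$ and $r/d\to\alpha>0$. If $2\alpha$ is not an integer, the optimal squared error converges to the energy of $f$ outside its real characters and its $\lfloor 2\alpha\rfloor$ strongest pairs of conjugate characters. Thus every nonreal frequency costs asymptotically $d/2$ real terms, and these costs add up. A lower bound for the real border rank of iterated cyclic convolution follows.

**Key words.** canonical tensor format, low-rank approximation, real border rank, direct sums, substitution method

**AMS subject classifications.** 15A69, 41A63, 65D15

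## 1. Introduction

In his local analysis of the alternating least squares algorithm (ALS), Uschmajew [15, Sect. 3.4] gives $\sin(i_1+i_2+i_3)$ as a tensor for which the Hessian is too degenerate for his theory. Behind the example is an identity of Mohlenkamp and Monzón [9], which writes $\sin(x_1+\dots+x_d)$ as a sum of $d$ real rank-one terms in a continuum of ways. Over the complex numbers two terms suffice. The sine of a sum has become a test problem for algorithms in the canonical format [3, 8].

In the present paper we replace the sine by an arbitrary periodic function $f$ and ask how well $f(x_1+\dots+x_d)$ can be approximated with a given number of real terms. Complex terms pose no difficulty, because truncation of the Fourier series is optimal by the Eckart–Young theorem. With real terms one can treat each frequency separately. The question is whether anything is gained by letting different frequencies share their terms.

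The closest results known to us concern a single frequency or exact decompositions. For the $2\times2\times2$ sine tensor, the errors at ranks one and two were found by ten Berge, Kiers and de Leeuw [14], and the second is not attained; see also [4]. This tensor reappears as a Fourier block of modular addition in the work of Yarotsky, Golikov and Gusev [17]. For $d=3$, the exact real ranks of such blocks add up by the Alder–Strassen bound [1]. Additivity of the exact rank for real Hankel tensors is studied by Li [7]. Statements on exact rank do not control approximations, whose terms may diverge and cancel. There is no general principle to appeal to either, since neither border rank [12] nor rank [13] is additive under direct sums.

We show that sharing gains nothing to leading order in $d$. Fix $m$ and $\epsilon>0$. For large $d$, a sum of at most $(\frac12-\epsilon)md$ real rank-one terms is almost orthogonal to at least one of any $m$ different nonreal frequencies (Theorem 3.5 below). On the other hand, $(\frac12+\epsilon)d$ terms per frequency suffice. For fixed $f$, the optimal error as a function of $r/d$ therefore converges to a staircase, away from the jumps (Theorem 3.6). The results are asymptotic, and we do not determine the values at the jumps.

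The lower bound starts from the substitution method, for which we refer to [16] in the real case and to [6] for border rank. An orthogonal version of it turns the problem into a game in which rank-one terms are removed at random. Unfoldings of our tensors have rank independent of $d$, and the game for one frequency gives only $d/2$. The main work is to compare the games for different frequencies. For this we assign weights to the terms, using Owen's multilinear extension of a game [11], and test the weights on a stratified random sample.

*Notation.* We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of a Hilbert space or its complexification, $P_U$ for the orthogonal projector onto $U$, and $[r]=\{1,\dots,r\}$. Probability and expectation are denoted by $\mathbb P$ and $\mathbb E$, and $x_+=\max(x,0)$.

## 2. The approximation problem

Let $G$ be a compact abelian group with normalized Haar measure, for instance the circle or $\mathbb Z_N$. Let $f\in L^2(G)$ be real. Its Fourier series has the form
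$$f=f_0+\sum_{k\ge1}2\operatorname{Re}(c_k\chi_k).$$
Here $f_0$ collects the real characters, such as the constant one, and the $\chi_k$ represent different pairs of conjugate nonreal characters. We put $\gamma_k=2|c_k|^2$ and order the pairs so that $\gamma_1\ge\gamma_2\ge\dots$. A finite list is continued by zeros.

Consider the tensor
$$\mathcal T_d(x_1,\dots,x_d)=f(x_1+\dots+x_d)$$
in $L^2(G)^{\otimes d}$. It has norm $\|f\|$. For $G=\mathbb Z_N$ it is an $N\times\dots\times N$ array. We seek
$$e_d(r)=\inf\Big\|\mathcal T_d-\sum_{j=1}^r v_j^1\otimes\dots\otimes v_j^d\Big\|^2, \tag{2.1}$$
where the infimum is over all real $v_j^\mu\in L^2(G)$. No symmetry or boundedness of the terms is required, and the infimum need not be attained.

A character $\chi$ contributes a multiple of $\chi^{\otimes d}$ to $\mathcal T_d$. If $\chi$ is real, this is one real term. The others can be approximated by the usual divided difference construction.

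**Lemma 2.1.** *Let $p^\mu,q^\mu$ be real and orthonormal for each $\mu$, and let $z=\bigotimes_{\mu=1}^d(p^\mu+\mathrm iq^\mu)/\sqrt2$. For $1\le n\le d$ and $\eta>0$ there are $n$ real rank-one tensors whose complex span $U$ satisfies*
$$\|z-P_Uz\|^2\le 2^{-d}\sum_{l\ge n}\binom dl+\eta.$$

*Proof.* Expand $\bigotimes_\mu(p^\mu+tq^\mu)=\sum_l t^l\mathcal S_l$. The $\mathcal S_l$ are orthogonal, $\|\mathcal S_l\|^2=\binom dl$, and $z=2^{-d/2}\sum_l\mathrm i^l\mathcal S_l$. Take the rank-one tensors with $t=0,h,\dots,(n-1)h$. Their divided differences tend to $\mathcal S_0,\dots,\mathcal S_{n-1}$ as $h\to0$. □

The binomial tail tends to zero if $n\ge(\frac12+\epsilon)d$. Moreover, $2\operatorname{Re}(cP_Uz)$ is a real combination of the same $n$ tensors.

Now let $r_d/d\to\alpha>0$, and let $m$ be the largest integer below $2\alpha$. We apply the lemma to $\chi_1^{\otimes d},\dots,\chi_m^{\otimes d}$ with a small $\epsilon$. The number of unused terms tends to infinity, and we spend them on $f_0$. This gives
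$$\limsup_{d\to\infty}e_d(r_d)\le\sum_{k\ge2\alpha}\gamma_k. \tag{2.2}$$

## 3. Error analysis

For the lower bound the group plays no role. Let $\mathcal H_1,\dots,\mathcal H_d$ be real Hilbert spaces, and let
$$z_k^\mu=\frac{p_k^\mu+\mathrm iq_k^\mu}{\sqrt2},\qquad z_k=z_k^1\otimes\dots\otimes z_k^d,\qquad k=1,\dots,m.$$
Throughout this section we make

**Assumption 1.** *For every $\mu$, the $2m$ vectors $p_1^\mu,q_1^\mu,\dots,p_m^\mu,q_m^\mu\in\mathcal H_\mu$ are orthonormal.*

It holds for $z_k^\mu=\chi_k$ by the orthogonality of characters.

We fix $r$ real rank-one tensors $v_j^1\otimes\dots\otimes v_j^d$ and denote their complex span by $U$. Since only finitely many vectors are involved, we may take the $\mathcal H_\mu$ finite-dimensional. All asymptotic estimates below are uniform in these spaces and vectors.

### 3.1. The removal game

For $J\subseteq[r]$ let $W^\mu(J)=\operatorname{span}\{v_j^\mu\mid j\in J\}$, and put
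$$b_k^\mu(J)=\|P_{W^\mu(J)}z_k^\mu\|^2,\qquad b_k(J)=\frac1d\sum_{\mu=1}^d b_k^\mu(J),\qquad a_k(J)=1-b_k(J).$$
The functions $b_k$ are nondecreasing, take values in $[0,1]$, and vanish on the empty set. Adding an index enlarges $W^\mu(J)$ by at most one real unit vector $e$. By Assumption 1 and Bessel's inequality, $\sum_k|(z_k^\mu,e)|^2\le\frac12$. Hence
$$\sum_{k=1}^m\big(b_k(J\cup\{j\})-b_k(J)\big)\le\frac12. \tag{3.1}$$

Put $s=4m$. A *move* is a sequence $(j_1,\dots,j_l)$ of at most $s$ distinct elements of $[r]$. We write $J_i=\{j_1,\dots,j_i\}$ and $J_0=\emptyset$. In the $k$th game, the move replaces the current set $R\subseteq[r]$ by $R\setminus J_I$, where $I\in\{0,\dots,l\}$ is random with
$$\mathbb P(I\ge i)=a_k(J_i).$$
The indices of a move need not belong to $R$. Let $\tau_k(R)$ be the least expected number of moves needed to empty $R$.

A strategy for a set also empties its subsets. By (3.1), the move $(j)$ removes $j$ with probability at least $\frac12$. Therefore
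$$\tau_k(\emptyset)=0,\qquad 0\le\tau_k(R\cup\{j\})-\tau_k(R)\le2. \tag{3.2}$$
This is a finite stochastic shortest path problem [2]. For $R\neq\emptyset$ its Bellman equation reads $\tau_k(R)=1+\min\mathbb E\,\tau_k(R\setminus J_I)$. Consequently, for every $R$ and every move,
$$\sum_{i=1}^l a_k(J_i)\big(\tau_k(R\setminus J_{i-1})-\tau_k(R\setminus J_i)\big)\le1, \tag{3.3}$$
and if $R\ne\emptyset$, equality holds for some move, which we call optimal.

**Lemma 3.1.** *Fix $m$ and $0<\eta<1$. If $r\le md$ and $\tau_k([r])\le(1-\eta)d$, then $\|P_Uz_k\|=o(1)$ as $d\to\infty$.*

*Proof.* We drop the index $k$. For a nonempty set $M$ of modes, let $D(M,R)$ be the squared distance from $\bigotimes_{\mu\in M}z^\mu$ to the complex span of the tensors $\bigotimes_{\mu\in M}v_j^\mu$, $j\in R$. Then $D(M,\emptyset)=1$ and $D([d],[r])=1-\|P_Uz\|^2$.

Given $\mu\in M$ and a move, choose a real orthonormal basis $(e_\nu)$ of $\mathcal H_\mu$ such that every $W^\mu(J_i)$ is spanned by an initial segment. Let $I(\nu)$ be the largest $i$ with $e_\nu\perp W^\mu(J_i)$. Contraction with $e_\nu$ in mode $\mu$ annihilates the terms in $J_{I(\nu)}$. For $|M|\ge2$, Parseval's identity thus gives
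$$D(M,R)\ge\sum_\nu|(z^\mu,e_\nu)|^2\,D\big(M\setminus\{\mu\},R\setminus J_{I(\nu)}\big). \tag{3.4}$$
If $\nu$ is drawn with the probabilities $|(z^\mu,e_\nu)|^2$, then $\mathbb P(I(\nu)\ge i)=1-b^\mu(J_i)$.

Start with $M_0=[d]$ and $R_0=[r]$. At step $t$, take an optimal move for $R_t$, or any move if $R_t$ is empty. Then draw $\mu$ uniformly from $M_t$, draw $\nu$ as above, and pass to the corresponding pair $(M_{t+1},R_{t+1})$ in (3.4). After $t_*=\lfloor(1-\eta/2)d\rfloor$ steps we have
$$D([d],[r])\ge\mathbb E\,D(M_{t_*},R_{t_*})\ge\mathbb P(R_{t_*}=\emptyset).$$
It remains to show that this probability tends to one.

Each $M_t$ is a uniformly random set of at least $\eta d/2$ modes. For fixed $J$, Hoeffding's inequality for sampling without replacement [5] shows that the mean of $b^\mu(J)$ over $M_t$ differs from $b(J)$ by more than $d^{-1/3}$ with probability at most $2\exp(-\eta d^{1/3})$. There are at most $(md+1)^s$ sets with $|J|\le s$. So with probability $1-o(1)$ no such deviation occurs for any of them at any step.

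The differences $\zeta_t=\tau(R_t)-\tau(R_{t+1})$ lie in $[0,2s]$. If $R_t\neq\emptyset$ and there is no deviation at step $t$, equality in (3.3) and (3.2) imply
$$\mathbb E(\zeta_t\mid\text{past})\ge1-2sd^{-1/3}.$$
Also $\sum_t\zeta_t\le(1-\eta)d$. Hence, if $R_{t_*}\ne\emptyset$ and no deviation occurs, then for large $d$
$$\sum_{t<t_*}\big(\mathbb E(\zeta_t\mid\text{past})-\zeta_t\big)\ge\frac{\eta d}4.$$
The left side is a sum of martingale differences with total variance at most $4s^2d$. By Chebyshev's inequality the event has probability $o(1)$. □

Since $\tau_k([r])\le2r$, this settles the case of one frequency. For $m$ frequencies we must show that at least one of the games ends after about $2r/m$ moves.

### 3.2. Weights

We distribute the duration of each game among the terms. Given weights $y_k(j)\ge0$, call a set $J$ with $|J|\le s$ *admissible* if
$$\sum_{i=1}^l y_k(j_i)\,a_k(J_i)\le1 \tag{3.5}$$
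for every $k$ and every move formed from elements of $J$. Decreasing the weights preserves admissibility.

**Lemma 3.2.** *Fix $m$ and $0<\eta<\frac12$. For large $r$ there are weights $y_k(j)\in[0,2]$ with the following properties.*

(i) *$\sum_jy_k(j)\ge\tau_k([r])-7\eta r$ for every $k$.*

(ii) *For each $l\le s$, only $o(r^l)$ sets of size $l$ are inadmissible as $r\to\infty$.*

(iii) *For each $j$, at most one $k$ has $y_k(j)>\frac23$.*

*Proof.* Fix $k$ and drop it from the notation. Let $R_\rho$ contain each index independently with probability $\rho$. Put
$$\partial_j\tau(R)=\tau(R\cup\{j\})-\tau(R\setminus\{j\})\in[0,2].$$
The polynomial $\rho\mapsto\mathbb E\,\tau(R_\rho)$ increases from $0$ to $\tau([r])$ on $[0,1]$. Its derivative is $\sum_j\mathbb E\,\partial_j\tau(R_\rho)\le2r$. So there is $\rho\in[\eta,1-\eta]$ for which the numbers $\tilde y(j)=\mathbb E\,\partial_j\tau(R_\rho)$ satisfy
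$$\sum_j\tilde y(j)\ge\tau([r])-4\eta r.$$

We next show that conditioning on a few random indices hardly changes $\tilde y(j)$. Let $g=\partial_j\tau(R_\rho)$, and let $g=\sum_Sg_S$ be its orthogonal expansion with respect to the independent indicators of the indices other than $j$ [10, Ch. 8]. For $K\subseteq[r]\setminus\{j\}$,
$$\mathbb E(g\mid R_\rho\cap K)-\mathbb Eg=\sum_{\emptyset\ne S\subseteq K}g_S.$$
Choose $K$ uniformly among the sets of a given size less than $s$. A nonempty $S$ lies in $K$ with probability at most $s/(r-1)$. The variance of $g$ is at most one, and each value of $R_\rho\cap K$ has probability at least $\eta^s$. Therefore
$$\mathbb E_K\max_{A\subseteq K}\big|\mathbb E(g\mid R_\rho\cap K=A)-\tilde y(j)\big|^2\le\frac{s\,\eta^{-s}}{r-1}. \tag{3.6}$$

For a move $(j_1,\dots,j_l)$, apply (3.3) to $R=R_\rho\cup J_l$ and take expectations. The $i$th difference becomes the conditional expectation in (3.6) with $j=j_i$, $K=J_l\setminus\{j_i\}$ and $A=J_l\setminus J_i$. By Markov's inequality, for all but $o(r^l)$ moves each of these is within $\eta/s$ of $\tilde y(j_i)$. For such moves,
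$$\sum_i\tilde y(j_i)a(J_i)\le1+\eta.$$
We set $y=\tilde y/(1+\eta)$ and do the same for every $k$. This gives (ii), and (i) with $6\eta r$ in place of $7\eta r$.

Finally, let $k\ne k'$, and let $Q$ be the set of indices at which both $y_k$ and $y_{k'}$ exceed $\frac23$. By (3.1), a move of length three satisfies
$$\sum_{i=1}^3\big(a_k(J_i)+a_{k'}(J_i)\big)\ge\frac32+1+\frac12=3.$$
If the move lies in $Q$, the left sides of (3.5) for $k$ and $k'$ add up to more than two. So every three-element subset of $Q$ is inadmissible, and $|Q|=o(r)$. Setting the weights to zero on all such sets $Q$ gives (iii) and changes each sum in (i) by $o(r)$. □

From now on it is convenient to use $w_k(j)=\frac32y_k(j)\in[0,3]$. For a set $J$, let
$$x_k(J)=\sum_{j\in J}w_k(j),\qquad X_k(J)=\sum_{j\in J}(w_k(j)-1)_+.$$

**Lemma 3.3.** *Every admissible set $J$ satisfies*
$$\sum_{k=1}^m\Big(4-\frac{10+X_k(J)}{1+x_k(J)}\Big)\le|J|. \tag{3.7}$$

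*Proof.* Give the elements $j\in J$ independent uniform arrival times $\sigma_j\in[0,1]$. Let $J(\sigma)=\{j\in J\mid\sigma_j\le\sigma\}$ and
$$\varphi_k=\int_0^1\mathbb E\,b_k(J(\sigma))\,d\sigma.$$
By (3.1), $\sum_kb_k(J(\sigma))\le\frac12|J(\sigma)|$, so $\sum_k4\varphi_k\le|J|$. It suffices to bound the $k$th summand of (3.7) by $4\varphi_k$. We drop $k$ again.

Put
$$\Delta_j(\sigma)=\mathbb E\big[b(J(\sigma)\cup\{j\})-b(J(\sigma)\setminus\{j\})\big],\qquad\psi_j=\int_0^1(1-\sigma)\Delta_j(\sigma)\,d\sigma.$$
By (3.1), $0\le\psi_j\le\frac14$. The derivative of $\mathbb E\,b(J(\sigma))$ is $\sum_j\Delta_j(\sigma)$, so integration by parts gives $\sum_j\psi_j=\varphi$. Conditioning on $\sigma_j$, we also find
$$\mathbb E\,b(J(\sigma_j))=\int_0^1\big[\mathbb E\,b(J(\sigma))+(1-\sigma)\Delta_j(\sigma)\big]\,d\sigma=\varphi+\psi_j.$$
Apply (3.5) to the elements of $J$ in their order of arrival, multiply by $\frac32$, and take expectations. The result is
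$$x(1-\varphi)\le\frac32+\sum_jw(j)\psi_j\le\frac32+\varphi+\frac X4.$$
Solving for $\varphi$ gives $4\varphi\ge4-(10+X)/(1+x)$. □

### 3.3. A sampling inequality

We will apply (3.7) to a random set. The large weights of a given frequency will be drawn from groups sorted by size, which limits their fluctuation. The following elementary estimate describes this situation.

**Lemma 3.4.** *Let $\xi_1,\xi_2,\dots$ and $Z_1,Z_2,\dots$ be finitely many independent random variables, each with finitely many values. Suppose that $\xi_i\in[0,1]$, that $Z_i\in\{0\}\cup(1,3]$, and that $\max Z_{i+1}\le\min Z_i$ for all $i$. Put*
$$L=\sum_i\xi_i,\qquad H=\sum_iZ_i,\qquad X=\sum_i(Z_i-1)_+.$$
*If $\mathbb E(H+L)=\frac{37}7$, then*
$$\mathbb E\,\frac{10+X}{1+H+L}\le\frac{47}{21}.$$

*Proof.* Let $\lambda=\mathbb EL$. For $c\ge0$, with the convention $0/0=0$, independence and Jensen's inequality give
$$\mathbb E\frac L{c+L}\ge\sum_i\mathbb E\frac{\xi_i}{c+1+L-\xi_i}\ge\lambda\,\mathbb E\frac1{c+1+L}\ge\frac\lambda{c+1+\lambda}. \tag{3.8}$$
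Let $F$ be the conditional expectation of $(10+X)/(1+H+L)$ given the $Z_i$, and let $S=H+\lambda$. Using (3.8) with $c=H+1$, we obtain
$$F\le\frac C{S+2},\qquad C=\frac{(10+X)(H+2)}{H+1}. \tag{3.9}$$
Using (3.8) with $c=0$, we obtain $F\le10/\lambda$ when $H=0$ and $\lambda>0$.

If $\nu$ of the $Z_i$ are nonzero, then $X=H-\nu$ and $\nu\ge H/3$. The estimates $X\le H-1$ and $X\le\frac23H$ yield, respectively,
$$C\le15\quad(1\le H\le3),\qquad C\le14+\frac H3\quad(3\le H\le6). \tag{3.10}$$
After clearing denominators these amount to $(H-1)(H-3)\le0$ and $(H-3)(H-6)\le0$.

Let $H_0=\sum_i\min Z_i$ and $u=H_0+\lambda$. The ordering of the $Z_i$ implies $H_0\le H\le H_0+3$. Thus $S$ lies in $[u,u+3]$ and has mean $\frac{37}7$. We distinguish three cases.

*Case 1: $0<H_0\le3$, or $H_0=0$ and $\lambda\ge4$.* Here $H\le6$. By (3.9) and (3.10),
$$F\le\frac{15+(S-u)/3}{S+2}.$$
This includes the event $H=0$, since $10/\lambda\le15/(\lambda+2)$ for $\lambda\ge4$. The right side is convex in $S$ because $u\le\frac{37}7$. Bounding it by its chord on $[u,u+3]$ gives
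$$\mathbb EF\le\frac{u+3-\frac{37}7}3\cdot\frac{15}{u+2}+\frac{\frac{37}7-u}3\cdot\frac{16}{u+5}=\frac{47}{21}-\frac{18(u-3)^2}{7(u+2)(u+5)}.$$

*Case 2: $H_0=0$ and $\lambda<4$.* Now $H\in\{0\}\cup(1,3]$ and $\lambda\ge\frac{16}7$. For $H>0$ we have $F\le15/(H+\lambda+2)$. This bound is convex in $H$, and $15/(\lambda+2)\le10/\lambda$. Hence, for all values of $H$,
$$F\le\Big(1-\frac H3\Big)\frac{10}\lambda+\frac H3\cdot\frac{15}{\lambda+5}.$$
Inserting $\mathbb EH=\frac{37}7-\lambda$ gives
$$\mathbb EF\le\frac{47}{21}-\frac{82\lambda^2-510\lambda+800}{21\lambda(\lambda+5)}.$$
The quadratic is positive, since its discriminant is $-2300$.

*Case 3: $H_0>3$.* Here $\nu\ge2$ and $3<H<10$. We claim that $C\le(46+3H)/4$. For $H\le6$ use $X\le H-2$, and the claim reduces to $(H-3)(H-6)\le0$. For $H>6$ use $X\le H-3$, which gives $C\le H+9\le(46+3H)/4$. It follows that
$$F\le\frac34+\frac{10}{S+2}.$$
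The variable $S+2$ is at least $5$, has mean $\frac{51}7$, and has variance at most $\frac94$. For a positive variable $V$ with mean $\bar V$ one has $\mathbb E\,V^{-1}=\bar V^{-1}+\bar V^{-2}\,\mathbb E[(V-\bar V)^2/V]$. Therefore
$$\mathbb EF\le\frac34+10\Big(\frac7{51}+\frac9{20}\Big(\frac7{51}\Big)^2\Big)<2.21<\frac{47}{21}.\qquad\square$$

### 3.4. Approximation theorem

We can now compare the $m$ games.

**Theorem 3.5.** *For every $m\in\mathbb N$ and $\epsilon,\delta>0$ there is $d_0=d_0(m,\epsilon,\delta)$ with the following property. If $d\ge d_0$, Assumption 1 holds, and $U$ is the complex span of $r\le(\frac12-\epsilon)md$ real rank-one tensors, then*
$$\min_{1\le k\le m}\|P_Uz_k\|\le\delta.$$

*Proof.* Suppose there are counterexamples with $d\to\infty$. Put $\eta=\min(\epsilon,\frac1{10})/(5m)$. By Lemma 3.1, $\tau_k([r])>(1-\eta)d$ for all $k$ once $d$ is large. In particular $r\ge d/4$ by (3.2). Lemma 3.2 then provides weights with
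$$\sum_jy_k(j)\ge(1-5m\eta)d\qquad\text{for all }k.$$
Let $n=\lfloor\frac{21}{74}(1-5m\eta)d\rfloor$. For large $d$ we have $n\ge d/4$, and hence $r/n\le2m$. We scale down the weights of each frequency so that
$$\sum_jw_k(j)=\frac{37}7\,n.$$
Properties (ii) and (iii) of Lemma 3.2 are preserved.

Call $j$ *heavy for $k$* if $w_k(j)>1$. By (iii), an index is heavy for at most one $k$. For each $k$, sort its heavy indices by decreasing $w_k$ and cut the list into consecutive groups of size $n$. Cut the list of indices that are heavy for no $k$ into groups of size $n$ as well. In each list, fill up the last group with blanks of weight zero. The number of groups is at most $r/n+m+1\le s$.

Draw one element uniformly and independently from each group, and let $J$ consist of the drawn indices, with blanks discarded. Each index belongs to $J$ with probability $1/n$. Thus
$$\mathbb E|J|=\frac rn,\qquad\mathbb E\,x_k(J)=\frac{37}7.$$
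A given set of size $l$ equals $J$ with probability at most $n^{-l}\le(2m/r)^l$. By (ii), $J$ is admissible with probability $1-o(1)$.

Fix $k$. The weights $w_k$ drawn from the heavy groups of $k$ are variables $Z_i$ as in Lemma 3.4. Those drawn from all other groups lie in $[0,1]$ and serve as the $\xi_i$. So the $k$th summand in (3.7) has expectation at least $4-\frac{47}{21}=\frac{37}{21}$. The summands never exceed $4$, so inadmissible sets contribute at most $o(1)$. Taking expectations in (3.7) gives
$$\frac rn\ge\frac{37}{21}\,m-o(1).$$
By the choice of $n$ and $\eta$,
$$r\ge\frac12(1-5m\eta)md-o(d)\ge\Big(\frac12-\frac\epsilon2\Big)md-o(d),$$
which is a contradiction. □

We return to problem (2.1).

**Theorem 3.6.** *Let $G$ be a compact abelian group and $f\in L^2(G)$ a fixed real function. If $r_d/d\to\alpha\in(0,\infty)$, then*
$$\sum_{k>2\alpha}\gamma_k\le\liminf_{d\to\infty}e_d(r_d)\le\limsup_{d\to\infty}e_d(r_d)\le\sum_{k\ge2\alpha}\gamma_k.$$
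*In particular, if $2\alpha$ is not an integer, then*
$$\lim_{d\to\infty}e_d(r_d)=\sum_{k>2\alpha}\gamma_k.$$

*Proof.* The upper bound is (2.2). For the lower bound let $m=\lfloor2\alpha\rfloor+1$. Then $r_d\le(\frac12-\epsilon)md$ for some $\epsilon>0$ and all large $d$. We may assume $\gamma_m>0$. Fix $\delta>0$ and $K\ge m$ with $\gamma_K>0$, and put $z_k=\chi_k^{\otimes d}$.

Let $\mathcal A$ be a sum of $r_d$ real rank-one tensors, and let $U$ be their complex span. We may assume $\|\mathcal A\|\le2\|f\|$, since otherwise zero is a better approximation. Apply Theorem 3.5 to every $m$-element subset of $z_1,\dots,z_K$. For large $d$, all but at most $m-1$ of these tensors satisfy $\|P_Uz_k\|\le\delta$, and hence $|(\mathcal A,z_k)|\le2\delta\|f\|$.

The $z_k$ and their conjugates are orthonormal, and $(\mathcal T_d,z_k)=c_k$. Bessel's inequality and the ordering of the coefficients give
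$$\|\mathcal T_d-\mathcal A\|^2\ge\sum_{k=1}^K2\,|c_k-(\mathcal A,z_k)|^2\ge\sum_{k=m}^K2\big(|c_k|-2\delta\|f\|\big)_+^2.$$
Take the infimum over $\mathcal A$ and the lower limit in $d$. Then let $\delta\to0$ and let $K$ exhaust the nonzero coefficients. □

Since $e_d(r)$ is nonincreasing in $r$, the theorem determines the rank needed for a fixed accuracy.

**Corollary 3.7.** *In the setting of Theorem 3.6, let $m\ge1$ and*
$$\sum_{k>m}\gamma_k<\theta<\sum_{k\ge m}\gamma_k.$$
*Then the least $r$ with $e_d(r)\le\theta$ is $(\frac m2+o(1))d$.*

### 3.5. Discussion of Assumption 1

The same proofs apply to a sum of finitely many plane waves $2\operatorname{Re}(c_ke^{\mathrm i\omega_k\cdot x})$ on the torus, with fixed amplitudes and $\omega_k\in\mathbb Z^d$. It suffices that in every coordinate $\mu$ the numbers $|\omega_{k,\mu}|$ are nonzero and distinct.

Orthogonality of the plane waves alone is not enough. For instance,
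$$\cos(x_1+x_2+\dots+x_d)+\cos(-x_1+x_2+\dots+x_d)=2\cos x_1\cos(x_2+\dots+x_d).$$
By Lemma 2.1, this sum of two orthogonal waves is approximated with vanishing error by $(\frac12+\epsilon)d$ terms.

Assumption 1 also restricts us to full periods. It covers the tensor $\sin(2\pi(i_1+\dots+i_d)/N)$ with $i_\mu\in\mathbb Z_N$ and $N\ge3$. It does not cover a sine sampled on an arbitrary grid.

### 3.6. A note on border rank

The real border rank of $\mathcal T_d$ is the least $r$ with $e_d(r)=0$. Suppose that $f$ has finitely many nonzero Fourier coefficients, among them exactly $m$ nonreal pairs. By Theorem 3.6, the real border rank is at least $(\frac m2-o(1))d$, whereas the complex rank is bounded independently of $d$. The identity in [9] bounds the real rank by $md+O(1)$. We leave the remaining factor two open. It concerns zero error only, since at the accuracies of Corollary 3.7 the constant is determined.

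## 4. Examples

For the square wave $f(x)=\operatorname{sign}(\sin x)$ on the circle we have $\|f\|=1$ and $\gamma_k=8/(\pi^2(2k-1)^2)$. Theorem 3.6 gives the following limits.

| $\alpha=\lim r/d$ | $(0,\frac12)$ | $(\frac12,1)$ | $(1,\frac32)$ | $(\frac32,2)$ |
|---|---|---|---|---|
| $\lim e_d(r)$, rounded | $1$ | $0.189$ | $0.099$ | $0.067$ |

These values are lower bounds for the limiting squared residual of ALS, or of any other method that returns a real tensor of rank $r$. Within each interval, additional terms give no improvement in the limit.

As a second example, fix an odd $N\ge3$ and let $\mathcal T_d$ be the indicator of
$$i_1+\dots+i_d\equiv0\pmod N.$$
Up to a reflection of one index, this is the structure tensor of the cyclic convolution of $d-1$ vectors of length $N$. Its complex rank is $N$. All Fourier coefficients of $f$ are equal, so for $2\alpha\notin\mathbb Z$,
$$\frac{e_d(r_d)}{\|\mathcal T_d\|^2}\longrightarrow\frac{(N-1-2\lfloor2\alpha\rfloor)_+}N.$$
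Any fixed relative squared error in $(0,2/N)$ therefore requires $(\frac{N-1}4+o(1))d$ real terms, and that many suffice. In particular, the real border rank is at least $(\frac{N-1}4-o(1))d$.
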